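\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\def\diag{\ensuremath{\mathrm{diag}}}
\def\la{\ensuremath{\lambda}}
\def\RR{\ensuremath{\mathbb R}}
\def\CC{\ensuremath{\mathbb C}}
\def\FF{\ensuremath{\mathbb F}}
\def\spanl{\ensuremath{\mathrm{span}}}
\def\Re{\operatorname{Re}}
\def\Kt{\widetilde{K}}
\def\Th{\widehat{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[PSD-id with indefinite preconditioning]
{Convergence analysis of steepest descent eigensolvers\\
 with implicit deflation and indefinite preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Rayleigh quotient, gradient iterations, indefinite
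preconditioners, stagnation. \hfill January 2027}

\begin{abstract}
The preconditioned steepest descent iteration with implicit deflation
(PSD-id) and its block version (BPSD-id) are usually analyzed for
effectively positive definite preconditioners. We ask how much of this
assumption is needed. Throughout, the deflated eigenvectors are exact, the
preconditioner is Hermitian, and the current Ritz values lie below the first
unwanted eigenvalue. We first bound a step of the PSD-id by a condition
number taken on a level set of the Rayleigh quotient. The bound applies on
every level without stagnation points. It yields the asymptotic factor of
Samokish, the sharp estimate of Neymeyr in the final interval, and an estimate
for inexact shift-invert preconditioners with larger shifts. We then consider
fixed preconditioners whose compression to the unwanted invariant subspace
is nonsingular. The BPSD-id converges from all subspaces below a given level
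if and only if the preconditioner, up to sign, strictly dominates a
nonnegative multiple of the resolvent at that level. The PSD-id converges
linearly from almost every initial vector without any definiteness, provided
that it starts below the lowest level on which its trial subspace loses a
dimension. Examples show that neither this proviso nor the Hermitian symmetry
can be dropped.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Gradient-type eigensolvers for discretized self-adjoint operators owe their
efficiency to preconditioning. When several eigenvalues are computed in
succession, it is attractive to move the shift of the preconditioner into the
spectrum. The preconditioner then becomes indefinite, and it is no longer
evident that it produces a descent direction.

We consider the eigenvalue problem
\[
 Hu=\la Su
\]
with Hermitian $H,S\in\FF^{n\times n}$, where $\FF\in\{\RR,\CC\}$ and $S$ is
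positive definite. The eigenvalues $\la_1\le\cdots\le\la_n$ belong to
$S$-orthonormal eigenvectors $u_1,\ldots,u_n$. Suppose that
$U=[u_1,\ldots,u_{i-1}]$ is known, and put $V=[u_i,\ldots,u_n]$.
The preconditioned steepest descent iteration with implicit deflation
(PSD-id) replaces $z\in\spanl\{V\}$ by a Ritz vector for the $i$th Ritz
value in $\spanl\{U,z,Kr\}$. Here $K$ is a Hermitian preconditioner, and
\[
 \rho(z)=\frac{z^*Hz}{z^*Sz},\qquad r=Hz-\rho(z)Sz.
\]
The block version is called BPSD-id.

Cai, Bai, Pask and Sukumar \cite{CBPS} call $K$ \emph{effectively positive
definite} if $\Kt=V^*SKSV$ is positive definite. Under this assumption they
extend the local estimate of Samokish \cite{SAM}, in the non-asymptotic form
of Ovtchinnikov \cite{OVT}, to the PSD-id. Under the same assumption, Zhou,
Bai, Cai and Neymeyr \cite{ZBCN} carry the estimates from \cite{NEY,NEZ} over
to the PSD-id and the BPSD-id. These estimates hold on whole eigenvalue
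intervals, but do not reproduce Samokish's factor for a general $K$.
A recent relaxation of the condition on the initial vector \cite{AKSV} also
concerns positive definite preconditioners.

Shifts slightly larger than $\la_i$ violate effective positive definiteness.
They are treated in \cite[Section 3.3]{ZBCN} for exact solves and, following
Notay \cite{NOT}, for a projected correction equation. An alternative quality
parameter is noted there to be necessary for inexact preconditioners.

In this paper we ask whether definiteness is needed at all. The obvious
obstruction is a non-eigenvector with $r^*Kr=0$, at which the iteration
stagnates. We assume that the current Ritz values lie below the first unwanted
eigenvalue and obtain three results.
\begin{itemize}
\item On a level set of $\rho$ without stagnation points, a step of the
PSD-id is controlled by the variation of $r^*Kr/|u_i^*Sz|^2$ on that set
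(Theorem~\ref{th:level}). This one inequality gives Samokish's factor,
Neymeyr's bound in the final interval, and bounds for larger shifts.
\item For a fixed $K$ with a nonsingular compression to the unwanted invariant
subspace, we characterize convergence of the BPSD-id from \emph{all} subspaces
below a given level (Theorem~\ref{th:block}). With block size $k$, the matrix
$\Kt$ may have $k$ negative eigenvalues.
\item Under the same nonsingularity assumption, the PSD-id converges linearly
from \emph{almost all} vectors below a level $\tau_*>\la_i$, whatever the
inertia of $\Kt$ (Theorem~\ref{th:main}). The level $\tau_*$ is the lowest one
on which the trial subspace loses a dimension. Above it, an open set of
vectors can converge to a non-eigenvector (Example~\ref{ex:collapse}).
\end{itemize}

The closest earlier work on the third point concerns linear systems. Near
$u_i$, the PSD-id reduces to the minimal residual iteration for a Hermitian,
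possibly indefinite, matrix. That iteration was studied by Kozyakin and
Krasnosel'skii \cite{KK}. Its worst-case factor is one in the indefinite case
\cite{HE}, and Colbrook, Stepaniants and Townsend \cite{CST} treat its
termination, exact stagnation and limiting behavior. We claim no novelty for
the linear case. The eigenvalue problem is not settled by it. Stagnation points
also occur far from $u_i$, and they are neutrally stable, so that
nonlinear terms cannot be neglected. Moreover, the level $\tau_*$ has no
counterpart for a nonsingular linear system.

For later use we recall the estimate for definite preconditioners. We write
$\preceq$ and $\prec$ for the Loewner order.

\begin{theorem}[{\cite{NEY,NEZ}; cf.~\cite[Theorem 1.1]{ZBCN}}]\label{th:known}
Let $A$ be Hermitian with eigenvalues $\zeta_1\le\cdots\le\zeta_N$, let
$\nu<\zeta_1$, and let
$\alpha(A-\nu I)^{-1}\preceq P\preceq\beta(A-\nu I)^{-1}$ with $\alpha>0$.
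Let $X$ be an orthonormal Ritz basis with Ritz values
$\theta_1\le\cdots\le\theta_k$ and block residual $R$. Denote by $\theta'_t$
the $t$th smallest Ritz value in $\spanl\{X,PR\}$. If
$\theta_t\in(\zeta_j,\zeta_{j+1})$, then
\begin{equation}\label{known}
 \frac{\theta'_t-\zeta_j}{\zeta_{j+1}-\theta'_t}\le
 \left(\frac{\kappa+\varepsilon(2-\kappa)}{(2-\kappa)+\varepsilon\kappa}\right)^2
 \frac{\theta_t-\zeta_j}{\zeta_{j+1}-\theta_t}
\end{equation}
with
\[
 \varepsilon=\frac{\beta-\alpha}{\beta+\alpha},\qquad
 \kappa=\frac{(\zeta_j-\nu)(\zeta_N-\zeta_{j+1})}
             {(\zeta_{j+1}-\nu)(\zeta_N-\zeta_j)}.
\]
\end{theorem}

Section~\ref{sec:prelim} introduces restricted formulations of the two
algorithms. Section~\ref{sec:single} contains the single-step estimates.
Section~\ref{sec:multi} analyzes the PSD-id in the presence of stagnation
points, and Section~\ref{sec:ex} gives two counterexamples.

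\section{PSD-id and BPSD-id algorithms and restricted formulations}
\label{sec:prelim}

\subsection{The algorithms}

An iterate of the BPSD-id is an $S$-orthonormal Ritz basis
$Z\in\FF^{n\times k}$ of a subspace of $\spanl\{V\}$, with diagonal Ritz value
matrix $\Theta$. It is replaced by Ritz vectors for the Ritz values with
indices $i,\ldots,i+k-1$ in $\spanl\{U,Z,K(HZ-SZ\Theta)\}$. The PSD-id is the
case $k=1$.

We use \cite[Lemmas 2.1 and 2.2]{ZBCN}, whose proofs involve no definiteness.
They state that the coefficient matrix $X=V^*SZ$ is replaced by Ritz vectors
for the $k$ smallest Ritz values of
\[
 \Lambda=\diag(\la_i,\ldots,\la_n)\quad\mbox{in}\quad
 \spanl\{X,\Kt R\},\qquad R=\Lambda X-X\Theta.
\]
Replacing $K$ by $-K$ does not change the iteration.

\subsection{Coordinates for the PSD-id}

Whenever we treat the PSD-id, we assume that $d=\la_{i+1}-\la_i>0$ and
$m=n-i\ge2$. Put $D=\diag(\la_{i+1}-\la_i,\ldots,\la_n-\la_i)$ and
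\[
 B=D^{-1},\qquad
 \Kt=\begin{pmatrix}k_{11}&k_{21}^*\\k_{21}&K_{22}\end{pmatrix},\qquad
 M=D^{1/2}K_{22}D^{1/2},\qquad e=D^{1/2}k_{21},
\]
where $k_{11}$ is a scalar. If $z\in\spanl\{V\}$ and $\rho(z)<\la_{i+1}$, then
$u_i^*Sz\ne0$. We can therefore scale $z$ so that $z=Vc$ with
$c=(1,D^{-1/2}x)$ and $x\in\FF^m$. The eigenvalue error is
\[
 \eta(x)=\rho(z)-\la_i=\frac{\|x\|^2}{1+x^*Bx},
\]
and $x$ ranges over $\Omega=\{x:\eta(x)<d\}$. With $\eta=\eta(x)$, define
$G=I-\eta B$ and $g=Gx$. Then
\begin{equation}\label{G}
 x^*Gx=\eta,\qquad (1-\eta/d)I\preceq G\preceq I,\qquad
 \eta\le\|x\|^2\le\frac{\eta}{1-\eta/d}.
\end{equation}
The residual of $c$ with respect to $\Lambda$ is
$\widetilde r=(-\eta,D^{1/2}g)$. Let $p_0$ be the first entry of
$p=\Kt\widetilde r$. Then $p-p_0c=(0,D^{-1/2}w)$ with
\begin{equation}\label{w}
 w=w(x)=Mg-\eta e-(e^*g-k_{11}\eta)\,x.
\end{equation}
Since $\widetilde r^*c=0$, we also have
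\begin{equation}\label{f}
 f(x):=r^*Kr=\widetilde r^*\Kt\widetilde r=g^*w
 =g^*Mg-2\eta\Re(e^*g)+k_{11}\eta^2.
\end{equation}
A step of the PSD-id maps $x$ to the minimizer $T(x)$ of $\eta$ on
$x+\FF w(x)$.

\begin{definition}
A point $x\in\Omega\setminus\{0\}$ is a \emph{stagnation point} if $f(x)=0$.
It is a \emph{collapse point} if $w(x)=0$, that is, if $Kr\in\spanl\{U,z\}$.
\end{definition}

By \eqref{f}, every collapse point is a stagnation point.

\begin{lemma}\label{lm:step}
Let $\Phi(x,w)$ denote the minimizer of $\eta$ on $x+\FF w$.
\begin{itemize}
\item[(i)] $\Phi$ is well defined and real-analytic on
$\Omega\times(\FF^m\setminus\{0\})$. It satisfies $\Phi(0,w)=0$ and
$g(\Phi(x,w))^*w=0$.
\item[(ii)] For each $\bar\eta<d$ there is a constant $C$ such that
\[
 C^{-1}f(x)^2/\|w(x)\|^2\le\eta(x)-\eta(T(x))\le Cf(x)^2/\|w(x)\|^2
\]
whenever $\eta(x)\le\bar\eta$ and $w(x)\ne0$. In particular, $T(x)=x$ if and
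only if $f(x)=0$.
\item[(iii)] The residuals $\widetilde r$ at $x$ and $\widetilde r'$ at $T(x)$
satisfy
\begin{equation}\label{reflect}
 f(T(x))+f(x)=(\widetilde r'-\widetilde r)^*\Kt(\widetilde r'-\widetilde r).
\end{equation}
\item[(iv)] If $f(x)=0$, the derivative of $f$ at $x$ in the direction
$w=w(x)$ is $2w^*Gw$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) In $\spanl\{c,(0,D^{-1/2}w)\}$, the smaller Ritz value is less than
$\la_{i+1}$ and the larger one is at least $\la_{i+1}$. Thus the smaller one is
simple. Its Ritz vector has a nonzero first entry and depends analytically on
$(x,w)$. The residual of this vector is orthogonal to $(0,D^{-1/2}w)$.

(ii) Keep $\eta=\eta(x)$ and $G$ fixed. For $y=x-tw$,
\[
 (\eta(y)-\eta)(1+y^*By)=y^*Gy-\eta=-2f\Re t+|t|^2w^*Gw.
\]
The minimum of the right-hand side is $-f^2/(w^*Gw)$. By \eqref{G}, both
$1+y^*By$ for $\eta(y)\le\bar\eta$ and $w^*Gw/\|w\|^2$ lie between positive
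constants.

(iii) The new residual is orthogonal to the trial subspace, which contains
$\Kt\widetilde r$. Hence the mixed terms on the right of \eqref{reflect} vanish.

(iv) The derivative of $\eta$ in the direction $w$ is
$2\Re(g^*w)/(1+x^*Bx)=0$. Hence that of $\widetilde r$ is $(0,D^{1/2}Gw)$, and
that of $f$ is $2\Re\big((w+p_0x)^*Gw\big)=2w^*Gw$.
\end{proof}

\section{Single-step estimates}\label{sec:single}

\subsection{A level set estimate for the PSD-id}

For $\rho\in(\la_i,\la_{i+1})$, let $\alpha(\rho)$ and $\beta(\rho)$ be the
minimum and the maximum of
\begin{equation}\label{phi}
 \varphi=\frac{r^*Kr}{(\rho-\la_i)\,|u_i^*Sz|^2}=\frac{f(x)}{\eta}
\end{equation}
over all $z\in\spanl\{V\}$ with $\rho(z)=\rho$. In the variable $x$, this level
set is the connected ellipsoid $x^*Gx=\eta$. Thus it is free of stagnation
points if and only if $\alpha(\rho)\beta(\rho)>0$.

We need the Bernstein--Szeg\H{o} inequality \cite[Section 5.1]{BE}: a real
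trigonometric polynomial $Q$ of degree at most $N$ satisfies
$Q'(t)^2+N^2Q(t)^2\le N^2\max|Q|^2$ for all $t$.

\begin{theorem}\label{th:level}
Let $z$ and $z'$ be successive iterates of the PSD-id with a Hermitian
preconditioner $K$, and let $\rho=\rho(z)\in(\la_i,\la_{i+1})$. If
$\alpha(\rho)\beta(\rho)>0$, then
\begin{equation}\label{level}
 \frac{\rho(z')-\la_i}{\la_{i+1}-\rho(z')}\le
 q^2\,\frac{\rho(z)-\la_i}{\la_{i+1}-\rho(z)}
 \qquad\mbox{with}\quad
 q=\left|\frac{\beta(\rho)-\alpha(\rho)}{\beta(\rho)+\alpha(\rho)}\right|.
\end{equation}
\end{theorem}
\begin{proof}
Write $\alpha,\beta$ for $\alpha(\rho),\beta(\rho)$. We may assume $\alpha>0$.
Parametrize the level set by $x=\sqrt\eta\,G^{-1/2}v$ with $\|v\|=1$. Put
$\widehat M=G^{1/2}MG^{1/2}$ and $\widehat e=\sqrt\eta\,G^{1/2}e$. Then
\eqref{f} and \eqref{w} become
\begin{equation}\label{phiv}
 \varphi(v)=v^*\widehat Mv-2\Re(\widehat e^{\,*}v)+k_{11}\eta,\qquad
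 \eta^{-1/2}G^{1/2}w=\varphi(v)\,v+\zeta,
\end{equation}
where $\zeta=(I-vv^*)(\widehat Mv-\widehat e)$.

If $\zeta=0$, the search line contains the origin and $\rho(z')=\la_i$.
Otherwise consider
\[
 Q(t)=\varphi\big(v\cos t+\|\zeta\|^{-1}\zeta\sin t\big)-\tfrac12(\alpha+\beta).
\]
This is a real trigonometric polynomial of degree at most two with
$|Q|\le(\beta-\alpha)/2$ and $Q'(0)=2\|\zeta\|$. The Bernstein--Szeg\H{o}
inequality gives $\|\zeta\|^2\le(\beta-\varphi)(\varphi-\alpha)$ for
$\varphi=\varphi(v)$. The squared distance of the line $v+\FF(\varphi v+\zeta)$
from the origin is therefore
\[
 1-\frac{\varphi^2}{\varphi^2+\|\zeta\|^2}
 \le1-\frac{\varphi^2}{(\alpha+\beta)\varphi-\alpha\beta}
 \le1-\frac{4\alpha\beta}{(\alpha+\beta)^2}=q^2.
\]
The last inequality is equivalent to
$((\alpha+\beta)\varphi-2\alpha\beta)^2\ge0$. Thus $x+\FF w$ contains a point
$y$ with $y^*Gy\le q^2\eta$.

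Let $F=I-dB\succeq0$, so that $dG=(d-\eta)I+\eta F$. We obtain
$y^*Fy\le q^2d<d$ and
\[
 (d-\eta)\|y\|^2\le\eta\,(q^2d-y^*Fy)\le q^2\eta\,(d-y^*Fy).
\]
Since $\eta(y)/(d-\eta(y))=\|y\|^2/(d-y^*Fy)$ and $\eta(T(x))\le\eta(y)$, this
proves \eqref{level}.
\end{proof}

The preconditioner in Theorem~\ref{th:level} may change from step to step.
By the Courant--Fischer principle, the estimate also holds for the $i$th Ritz
value in any larger trial subspace. We now evaluate it, using the abbreviation
\[
 \kappa(\sigma)=\frac{(\la_i-\sigma)(\la_n-\la_{i+1})}
                     {(\la_{i+1}-\sigma)(\la_n-\la_i)}.
\]

\begin{corollary}\label{co:level}
Let $\rho=\la_i+\eta\in(\la_i,\la_{i+1})$ and $0\le\varepsilon<1$.
\begin{itemize}
\item[(i)] Let $M\succ0$ and $\delta=2\sqrt\eta\,\|e\|+|k_{11}|\eta$. Then
\[
 \alpha(\rho)\ge(1-\eta/d)\la_{\min}(M)-\delta,\qquad
 \beta(\rho)\le\la_{\max}(M)+\delta.
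\]
\item[(ii)] Let $\nu<\la_i$ and
$(1-\varepsilon)(\Lambda-\nu I)^{-1}\preceq\Kt\preceq
(1+\varepsilon)(\Lambda-\nu I)^{-1}$. Then
$q\le(\kappa+\varepsilon(2-\kappa))/((2-\kappa)+\varepsilon\kappa)$ with
$\kappa=\kappa(\nu)$.
\item[(iii)] Let $\sigma\in(\la_i,\la_{i+1})$, $\sigma\ne\rho$ and
$\Kt=(\Lambda-\sigma I)^{-1}$. Then $q=|\kappa|/(2-\kappa)$ with
$\kappa=\kappa(\sigma)$.
\item[(iv)] Let $\rho<\sigma<\la_{i+1}$ and
$\pm\big(\Kt-(\Lambda-\sigma I)^{-1}\big)\preceq
\varepsilon|\Lambda-\sigma I|^{-1}$. With $\chi=(\rho-\la_i)/(\sigma-\la_i)$,
\[
 \alpha(\rho)\ge(1-\varepsilon)\frac{\la_n-\rho}{\la_n-\sigma}-(1+\varepsilon)\chi,
 \qquad
 \beta(\rho)\le(1+\varepsilon)\frac{\la_{i+1}-\rho}{\la_{i+1}-\sigma}-(1-\varepsilon)\chi.
\]
In particular, \eqref{level} applies if $\chi<(1-\varepsilon)/(1+\varepsilon)$.
\end{itemize}
\end{corollary}
\begin{proof}
Statement (i) follows from \eqref{G} and \eqref{phiv}. For the others, write
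$z=\sum_{j\ge i}c_ju_j$ with $c_i=1$. The weights
$\pi_j=(\la_j-\rho)|c_j|^2/\eta$ for $j>i$ range over all probability vectors,
and
\begin{equation}\label{res}
 \frac{\widetilde r^*(\Lambda-\sigma I)^{-1}\widetilde r}{\eta}
 =\frac{\eta}{\la_i-\sigma}+\sum_{j>i}\pi_j\frac{\la_j-\rho}{\la_j-\sigma}
 =\frac{\rho-\sigma}{\la_i-\sigma}\sum_{j>i}\pi_j\frac{\la_j-\la_i}{\la_j-\sigma}.
\end{equation}
For $\sigma<\la_{i+1}$, the quotients $(\la_j-\la_i)/(\la_j-\sigma)$ are positive
and monotone in $j$. The quotient for $j=i+1$ is $1-\kappa(\sigma)$ times the
one for $j=n$. This proves (iii). In (ii) it gives
$\beta(\rho)/\alpha(\rho)\le(1+\varepsilon)/((1-\varepsilon)(1-\kappa))$, which
is the claim. For (iv), apply the assumed bounds termwise in the middle
expression of \eqref{res}.
\end{proof}

\begin{remark}
As $\rho\to\la_i$, part (i) yields Samokish's factor
\[
 \frac{\la_{\max}(M)-\la_{\min}(M)}{\la_{\max}(M)+\la_{\min}(M)},
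\]
which is sharp \cite{OVT}. Only $K_{22}$ has to be definite here. Part (ii) is
Neymeyr's sharp estimate in the final interval, so \eqref{level} is never
weaker than \cite[Theorem 3.1]{ZBCN} for $j=i$, whatever $\nu$ is chosen there.
Part (iii) contains \cite[Theorem 3.3]{ZBCN} and removes the restriction
$\sigma<(\la_i+\la_{i+1})/2$. Part (iv) supplies a quality parameter for
inexact preconditioners with larger shifts.
\end{remark}

\subsection{Admissible preconditioners for the BPSD-id}

Fix a block size $k$ and a level $\tau$ with $\la_{i+k-1}<\tau<\la_{i+k}$.
We split $y\in\FF^{n-i+1}$ into its first $k$ entries $y_-$ and the remaining
entries $y_+$. The target subspace is $\{y:y_+=0\}$. Let $K_+$ be the
principal submatrix of $\Kt$ belonging to $y_+$, and define the cone
\[
 \mathcal C_\tau=\{y\ne0:\ y^*(\Lambda-\tau I)^{-1}y\ge0\}.
\]
We say that a $k$-dimensional subspace is \emph{below $\tau$} if its Ritz values
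with respect to $\Lambda$ are at most $\tau$.

\begin{lemma}\label{lm:cone}
If $\mathcal X$ is below $\tau$, then
$\mathcal X^\perp\setminus\{0\}\subseteq\mathcal C_\tau$. Conversely, each
$y\in\mathcal C_\tau$ is orthogonal to a subspace $\mathcal X$ below $\tau$ whose
Ritz residuals are all multiples of $y$.
\end{lemma}
\begin{proof}
Let $L=\Lambda-\tau I$ and $x=L^{-1}y$. Then $x^*Lx=y^*L^{-1}y$, and $x$ is
$L$-orthogonal to $y^\perp$. Suppose that $y\perp\mathcal X$ and $x^*Lx<0$.
Then $x\notin\mathcal X$, and the form of $L$ is nonpositive on the
$(k+1)$-dimensional space $\mathcal X+\FF x$. This contradicts
$\la_{i+k}>\tau$.

Conversely, if $x^*Lx>0$, the $L$-orthogonal splitting $y^\perp\oplus\FF x$
shows that $\Lambda$ has $k$ Ritz values smaller than $\tau$ in $y^\perp$. By
continuity it has $k$ Ritz values at most $\tau$ in $y^\perp$ for every
$y\in\mathcal C_\tau$. The associated Ritz vectors span the required
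$\mathcal X$, since their residuals are orthogonal to $y^\perp$.
\end{proof}

We also use the S-lemma \cite{PT}. If a real quadratic form $Q_1$ takes a
positive value and $Q_0\ge0$ wherever $Q_1\ge0$, then $Q_0-\gamma Q_1\ge0$ for
some $\gamma\ge0$. Hermitian forms are real quadratic forms on the underlying
real space.

\begin{theorem}\label{th:block}
Let $K$ be fixed and Hermitian, and let $K_+$ be nonsingular. The following
are equivalent.
\begin{itemize}
\item[(i)] The BPSD-id converges to the target subspace from every subspace
below $\tau$.
\item[(ii)] $y^*\Kt y\ne0$ for all $y\in\mathcal C_\tau$.
\item[(iii)] After replacing $K$ by $-K$ if necessary,
$\Kt\succ\gamma(\Lambda-\tau I)^{-1}$ for some $\gamma\ge0$.
\end{itemize}
In this case, choose the sign as in \textup{(iii)} and any $\nu<\la_i$. Then
every step from a subspace below $\tau$ satisfies \eqref{known} for
$A=\Lambda$, where $\alpha>0$ and $\beta$ are the extrema of
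$y^*\Kt y/y^*(\Lambda-\nu I)^{-1}y$ on $\mathcal C_\tau$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Suppose that $y^*\Kt y=0$ for some $y\in\mathcal C_\tau$.
We may assume $y_-\ne0$. Indeed, if $y_-=0$, then $y$ is interior to the cone
and $K_+y_+\ne0$. The implicit function theorem then gives nearby zeros of the
form with $y_-\ne0$.

Take $\mathcal X$ from Lemma~\ref{lm:cone}. It is not the target subspace,
because it is orthogonal to $y$. The trial subspace is contained in
$\mathcal X\oplus\FF p$, where $p$ is the component of $\Kt y$ orthogonal to
$\mathcal X$. Since $y^*p=y^*\Kt y=0$, we have $R^*p=0$. If $p\neq0$, the
compression of $\Lambda$ to $\mathcal X\oplus\FF p$ is thus block diagonal.
Its largest eigenvalue is at least $\la_{i+k}>\tau$ and so belongs to $p$.
Hence the next iterate is $\mathcal X$ again, contrary to (i).

(ii)$\Leftrightarrow$(iii). The cone is connected as a subset of projective
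space, since one can shrink $y_-$ to zero within it. Under (ii), the form
therefore has one sign on the cone, which we take to be positive. By
compactness, $y^*\Kt y\ge\delta\|y\|^2$ on $\mathcal C_\tau$ for some
$\delta>0$. The S-lemma for $\Kt-\delta I$ gives (iii). The converse is
immediate.

(ii)$\Rightarrow$(i). All iterates stay below $\tau$, so by
Lemma~\ref{lm:cone} we have $\operatorname{tr}(R^*\Kt R)\ge\delta\|R\|_F^2$.
Uniformly in $X$, the sum of the Ritz values in $\spanl\{X-t\Kt R\}$ is
\[
 \operatorname{tr}\Theta-2t\operatorname{tr}(R^*\Kt R)+O(t^2\|R\|_F^2).
\]
A small fixed $t>0$ shows that each step lowers $\operatorname{tr}\Theta$ by at
least a fixed multiple of $\|R\|_F^2$. Thus $R\to0$. Every accumulation point
is an invariant subspace below $\tau$, and the target is the only one.

For the estimate, let $\mathcal X=\spanl\{X\}$. The splitting
$\mathcal X^\perp\oplus(\Lambda-\nu I)\mathcal X$ is orthogonal for the form of
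$(\Lambda-\nu I)^{-1}$. Define a Hermitian $P$ as the orthogonal sum of the
form of $\Kt$ on the first summand and that of $\alpha(\Lambda-\nu I)^{-1}$ on
the second. By Lemma~\ref{lm:cone}, $P$ satisfies the assumption of
Theorem~\ref{th:known}. The columns of $(P-\Kt)R$ are orthogonal to
$\mathcal X^\perp$ and hence lie in $\mathcal X$. So $P$ and $\Kt$ generate the
same trial subspace.
\end{proof}

\begin{remark}
Effective positive definiteness is the case $\gamma=0$ of (iii). In general,
(iii) permits up to $k$ negative eigenvalues. This number is attained by
$\Kt=(\Lambda-\sigma I)^{-1}$ with $\tau<\sigma<\la_{i+k}$, for which
$\gamma=1$ works.
\end{remark}

\section{Multi-step estimates without definiteness}\label{sec:multi}

We return to the PSD-id and allow stagnation points. In this section $K$ is
fixed and Hermitian, and $K_{22}$ is nonsingular. Define
\[
 \tau_*=\inf\big(\{\la_{i+1}\}\cup
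 \{\la_i+\eta(x):\ x\mbox{ is a collapse point}\}\big).
\]
Since $w(x)=Mx+O(\|x\|^2)$ and $M$ is nonsingular, \eqref{G} gives
$\tau_*>\la_i$.

The analysis rests on \eqref{reflect}. Near a stagnation point that is not a
collapse point, this identity says that a step reverses the sign of $f$ and
hardly changes its size. We show that the small changes do not accumulate.

\subsection{The iteration near stagnation points}

To include the limit $x\to0$, we use polar coordinates $\xi=(s,v)$, where
$x=sv$, $s\in\RR$ and $\|v\|=1$. There are real-analytic functions
$\widehat w$, $\widehat r$ and $h$ with
\[
 w(sv)=s\widehat w(\xi),\qquad \widetilde r(sv)=s\widehat r(\xi),\qquad
 f(sv)=s^2h(\xi).
\]
They satisfy $\widehat w(0,v)=Mv$ and $h(0,v)=v^*Mv$. The open set
$\mathcal W=\{\xi:sv\in\Omega,\ \widehat w(\xi)\ne0\}$ contains all points with
$s=0$. By Lemma~\ref{lm:step}(i), on $\mathcal W$ we have
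$T(sv)=\Phi(sv,\widehat w(\xi))=s\,y(\xi)$ with an analytic function $y$, and
\begin{equation}\label{lin}
 y(0,v)=v-\frac{v^*Mv}{\|Mv\|^2}\,Mv.
\end{equation}
Where $y\ne0$, the iteration is given by $\Th(\xi)=(s\|y\|,\,y/\|y\|)$.

Let $\Sigma=\{\xi\in\mathcal W:h(\xi)=0\}$. On $\Sigma$ we have $y=v$, so $\Th$
is defined near $\Sigma$ and fixes it pointwise. The differential of $h$ does
not vanish on $\Sigma$. For $s\neq0$ this follows from
Lemma~\ref{lm:step}(iv). For $s=0$, the derivative of $v^*Mv$ along the tangent
vector $Mv$ is $2\|Mv\|^2$. Thus $\Sigma$ is a smooth hypersurface, and a
smooth function that vanishes on $\Sigma$ is $h$ times a smooth function.

\begin{lemma}\label{lm:two}
There are smooth functions $c$ and $Y$ near $\Sigma$ such that
\begin{equation}\label{two}
 h\circ\Th=-h+h^2c,\qquad h\circ\Th^2=h\,(1+h^2Y).
\end{equation}
Moreover, for every smooth function $\psi$, the difference
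$\psi\circ\Th^2-\psi$ is $h^2$ times a smooth function near $\Sigma$.
\end{lemma}
\begin{proof}
A prime denotes composition with $\Th$, and $O(h^j)$ denotes $h^j$ times a
smooth function. Dividing \eqref{reflect} by $s^2$ gives
\[
 \|y\|^2h'+h=(\|y\|\widehat r\,'-\widehat r)^*\Kt(\|y\|\widehat r\,'-\widehat r).
\]
Both $\|y\|^2-1$ and $\|y\|\widehat r\,'-\widehat r$ vanish on $\Sigma$. Hence
$h'=-h+h^2c$ with a smooth $c$. Since $c'=c+O(h)$,
\[
 h''=-h'+(h')^2c'=h-h^2c+h^2c+O(h^3).
\]
Finally, $\psi'-\psi=h\psi_1$ with a smooth $\psi_1$, and so
$\psi''-\psi=h\psi_1+h'\psi_1'=O(h^2)$.
\end{proof}

Lemma~\ref{lm:two} suffices as long as the sum of $h^2$ along the iteration is
finite. When the iterates converge to $u_i$, we need a monotone quantity for
the limit map \eqref{lin}. Monotone functions of moments are a classical tool
for such maps, going back to Akaike \cite{AKA}. Put $\mu_j=v^*M^jv$ and
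\[
 \gamma(v)=\frac{\mu_1^2}{\mu_2},\qquad
 \vartheta(v)=\frac{\mu_2^2-\mu_1\mu_3}{\mu_2-\mu_1^2}.
\]
Since $\mu_2\ge\|M^{-1}\|^{-2}$, the function $\vartheta$ is smooth where
$|\mu_1|$ is small.

\begin{lemma}\label{lm:mom}
Let $v'=y(0,v)/\|y(0,v)\|$. There is a constant $C_1>0$ such that, for all
sufficiently small $|\mu_1|>0$,
\[
 0\le\log\gamma(v)-\log\gamma(v')\le C_1\big(\vartheta(v)-\vartheta(v')\big).
\]
\end{lemma}
\begin{proof}
Take orthonormal Lanczos vectors $q_1=v,q_2,q_3$ with
\[
 Mq_1=a_1q_1+b_1q_2,\qquad Mq_2=b_1q_1+a_2q_2+b_2q_3,\qquad a_3=q_3^*Mq_3,
\]
where $b_1>0$ and $b_2\ge0$. If $b_2=0$, we omit $q_3$ and set $a_3=0$. Then
$\mu_1=a_1$, $\mu_2=a_1^2+b_1^2$ and
$\vartheta=\vartheta(v)=b_1^2-a_1a_2$. Moreover,
\[
 \sqrt{\mu_2}\,v'=b_1q_1-a_1q_2,\qquad
 \sqrt{\mu_2}\,Mv'=\vartheta q_2-a_1b_2q_3.
\]
With $\omega=a_1^2b_2^2$, the moments of $v'$ are
\[
 \mu_1'=-\frac{a_1\vartheta}{\mu_2},\qquad
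 \mu_2'=\frac{\vartheta^2+\omega}{\mu_2},\qquad
 \mu_3'=\frac{a_2\vartheta^2-2a_1b_2^2\vartheta+a_3\omega}{\mu_2}.
\]
Substitution yields
\[
 \frac{\gamma(v)}{\gamma(v')}=1+\frac{\omega}{\vartheta^2},\qquad
 \vartheta(v)-\vartheta(v')=
 \omega\,\frac{\vartheta\mu_2-\omega-a_1a_3\vartheta}
              {\vartheta^2b_1^2+\omega\mu_2}.
\]
Uniformly as $a_1\to0$, we have $\vartheta=\mu_2+O(a_1)$,
$b_1^2=\mu_2+O(a_1^2)$ and $\omega=O(a_1^2)$. The last fraction is thus
$1/\mu_2+O(a_1)$. The claim follows because $\mu_2$ lies between positive
constants.
\end{proof}

For a sequence of nonzero iterates $x_\ell$, we write
$\xi_\ell=(s_\ell,v_\ell)$ with $s_\ell>0$, and put $h_\ell=h(\xi_\ell)$ and
$\eta_\ell=\eta(x_\ell)$. Fix $\tau\in(\la_i,\tau_*)$. The set
\[
 \mathcal K=\{\xi:\ s\ge0,\ \eta(sv)\le\tau-\la_i\}
\]
is a compact subset of $\mathcal W$. By Lemma~\ref{lm:step}(ii) and \eqref{G},
iterates in $\mathcal K$ satisfy
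\begin{equation}\label{dec}
 C_2^{-1}h_\ell^2\le1-\eta_{\ell+1}/\eta_\ell\le C_2h_\ell^2
\end{equation}
with a constant $C_2$.

\begin{lemma}\label{lm:pers}
There are $\bar h>0$ and $C$, depending only on $\Lambda$, $\Kt$ and $\tau$,
with the following property. If $\xi_0\in\mathcal K$, $s_0>0$ and
$0<|h_0|\le\bar h$, then $C^{-1}\le|h_\ell/h_0|\le C$ for all $\ell$.
\end{lemma}
\begin{proof}
Let $\bar\vartheta$ be a smooth function on the unit sphere that equals
$\vartheta$ where $|\mu_1|$ is small. Define
\[
 \Psi_0=\log\big(h^2/\|Mv\|^2\big),\qquad \Psi_1=\Psi_0-C_1\bar\vartheta(v).
\]
Both differ from $\log h^2$ by bounded functions. By Lemma~\ref{lm:two},
\[
 \Psi_j\circ\Th^2-\Psi_j=h^2Y_j\qquad(j=0,1),
\]
with functions $Y_j$ that are smooth near $\Sigma$. Two applications of
Lemma~\ref{lm:mom} give $Y_0\le0\le Y_1$ for $s=0$ and small $|h|$.

By compactness, there is $h_*>0$ such that \eqref{two} holds on
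$\mathcal N=\{\xi\in\mathcal K:|h|\le h_*\}$ with $|hc|\le\frac12$ and
$|h^2Y|\le\frac12$, and such that
\[
 Y_0\le C_3s,\qquad Y_1\ge-C_3s\qquad\mbox{on }\mathcal N.
\]
For small $s$ these two bounds follow from the mean value theorem, and for the
remaining $s$ from boundedness.

By \eqref{dec} and \eqref{G},
\[
 h_\ell^2s_\ell\le C_4\frac{\eta_\ell-\eta_{\ell+1}}{\sqrt{\eta_\ell}}
 \le2C_4\big(\sqrt{\eta_\ell}-\sqrt{\eta_{\ell+1}}\big).
\]
Hence all partial sums of $h_\ell^2s_\ell$ are at most $2C_4\sqrt d$. As long as
$\xi_0,\xi_2,\ldots,\xi_{2j-2}$ belong to $\mathcal N$, it follows that
\[
 \Psi_0(\xi_{2j})\le\Psi_0(\xi_0)+C_5,\qquad
 \Psi_1(\xi_{2j})\ge\Psi_1(\xi_0)-C_5
\]
with $C_5=2C_3C_4\sqrt d$. Thus $C_6^{-1}\le|h_{2j}/h_0|\le C_6$ with a constant
$C_6\ge1$ independent of $j$ and $\xi_0$. For $\bar h=h_*/C_6$, this places
$\xi_{2j}$ in $\mathcal N$, and the induction continues indefinitely. Odd
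indices are covered by the first identity in \eqref{two}.
\end{proof}

\subsection{Convergence from almost every initial vector}

\begin{theorem}\label{th:main}
Let $K$ be fixed and Hermitian, and let $K_{22}$ be nonsingular. For every
$z^{(0)}\in\spanl\{V\}$ with $\rho(z^{(0)})\in(\la_i,\la_{i+1})$, the iterates
$z^{(\ell)}$ of the PSD-id behave in one of the following ways.
\begin{itemize}
\item[(a)] They reach a stagnation point after finitely many steps.
\item[(b)] There is $q<1$, depending on $z^{(0)}$, such that
\[
 \rho(z^{(\ell+1)})-\la_i\le q\,\big(\rho(z^{(\ell)})-\la_i\big)
 \qquad\mbox{for all }\ell.
\]
\item[(c)] The values $\rho(z^{(\ell)})$ decrease strictly to a limit that is at
least $\tau_*$, and every accumulation point of $(x_\ell)$ is a collapse point.
\end{itemize}
Among the initial vectors with $\rho(z^{(0)})<\tau_*$, case \textup{(c)} does not
occur, and case \textup{(a)} occurs only on a set of Lebesgue measure zero.
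\end{theorem}
\begin{proof}
Assume that (a) fails. Then $\eta_\ell$ decreases strictly as long as
$x_\ell\neq0$. If some iterate vanishes, (b) holds. Otherwise all $h_\ell$ are
nonzero. Let $\eta_\infty=\lim\eta_\ell$.

Suppose first that $\la_i+\eta_\infty<\tau_*$. From some index on, the iterates
lie in $\mathcal K$ for a suitable $\tau<\tau_*$. Either $|h_\ell|>\bar h$ for
all these indices, or Lemma~\ref{lm:pers} applies from one of them on. In both
cases $\inf_\ell|h_\ell|>0$. By \eqref{dec}, the ratios
$\eta_{\ell+1}/\eta_\ell$ are eventually bounded away from one. The finitely
many earlier ratios are smaller than one, so (b) holds.

Suppose next that $\la_i+\eta_\infty\ge\tau_*$, and let $x_*$ be an accumulation
point with polar coordinates $\xi_*$. Assume that $w(x_*)\ne0$. Since
$\eta_\ell-\eta_{\ell+1}\to0$, Lemma~\ref{lm:step}(ii) gives $\xi_*\in\Sigma$.
For $\xi_\ell$ in a small neighborhood $\mathcal B$ of $\xi_*$,
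Lemmas~\ref{lm:step}(ii) and~\ref{lm:two} yield
\[
 \|\xi_{\ell+2}-\xi_\ell\|\le Ch_\ell^2\le C'(\eta_\ell-\eta_{\ell+1}),
 \qquad |h_\ell^2Y(\xi_\ell)|\le\min\{\tfrac12,Ch_\ell^2\}.
\]
Choose $\ell$ such that $\|\xi_\ell-\xi_*\|$ and $\eta_\ell-\eta_\infty$ are
sufficiently small. By induction, all $\xi_{\ell+2j}$ lie in $\mathcal B$, and
$\sum_jh_{\ell+2j}^2<\infty$. But then
\[
 h_{\ell+2j}=h_\ell\prod_{t<j}\big(1+h_{\ell+2t}^2Y(\xi_{\ell+2t})\big)
\]
has a nonzero limit, which is a contradiction. Thus (c) holds.

It remains to treat (a) on $\mathcal D=\{x:0<\eta(x)<\tau_*-\la_i\}$. This is an
open convex set with one point removed, and it is connected since $m\ge2$.
The map $T$ is analytic on $\mathcal D$ and takes values in
$\mathcal D\cup\{0\}$. We may assume that $\mathcal D$ contains stagnation
points. They form a hypersurface, which is a null set.

At such a point, the real derivative $T'$ is the identity on the tangent
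hyperplane. By \eqref{reflect}, it also satisfies $df\circ T'=-df$. Hence
$\det T'=-1$ there, and the analytic function $\det T'$ vanishes only on a null
subset of $\mathcal D$. Elsewhere $T$ is a local diffeomorphism. Consequently,
preimages of null sets under $T$ are null. The set on which (a) occurs is the
union of the iterated preimages of the hypersurface, and so it is null.
\end{proof}

The level $\tau_*$ is easily bounded for factorizations with a known backward
error.

\begin{corollary}\label{co:shift}
Let $K=(H-\sigma S+E)^{-1}$ with a Hermitian $E\preceq\delta S$, and let
$\sigma-\delta>\la_i$. Then the PSD-id converges linearly to $\la_i$ from almost
every $z^{(0)}\in\spanl\{V\}$ with
$\rho(z^{(0)})<\min\{\la_{i+1},\sigma-\delta\}$.
\end{corollary}
\begin{proof}
Let $z\in\spanl\{V\}$ with $\rho(z)<\sigma-\delta$. Then $K^{-1}$ is negative
definite on $\mathcal U=\spanl\{U,z\}$. Thus no nonzero $r\perp\mathcal U$
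satisfies $p=Kr\in\mathcal U$, since this would give $p^*K^{-1}p=p^*r=0$.
For $z=u_i$, this says that $K_{22}$ is nonsingular. For the other $z$, it
excludes collapse points. Now apply Theorem~\ref{th:main}.
\end{proof}

In particular, any number of unwanted eigenvalues may lie below $\sigma$.
The price of stagnation points is that the convergence is not uniform.

\begin{corollary}\label{co:price}
Under the assumptions of Theorem~\ref{th:main}, let $\tau\in(\la_i,\tau_*)$.
There is a constant $C$ such that, if $\rho(z^{(0)})\le\tau$ and
$0<|h_0|\le\bar h$, then
\[
 C^{-1}h_0^2\le1-\eta_{\ell+1}/\eta_\ell\le Ch_0^2\qquad\mbox{for all }\ell.
\]
Suppose that there is a stagnation point with $\rho<\tau$, and draw $x_0$
uniformly from $\{x:\eta(x)\le\tau-\la_i\}$. Then the number of steps needed to
halve the error is almost surely finite, but its expectation is infinite.
\end{corollary}
\begin{proof}
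The first statement combines \eqref{dec} and Lemma~\ref{lm:pers}. It shows that
at least $1/(2Ch_0^2)$ steps are needed. The function $h^{-2}$ is not integrable
across the hypersurface $h=0$. Almost sure finiteness follows from
Theorem~\ref{th:main}.
\end{proof}

\section{Examples}\label{sec:ex}

The following two examples, both over $\RR$, show that the restriction to
levels below $\tau_*$ and the symmetry of $K$ are essential in
Theorem~\ref{th:main}.

\begin{example}[An attracting collapse point]\label{ex:collapse}
Let
\[
 H=\diag(-1,1,5),\qquad S=I,\qquad K=\diag(1,-1,1),\qquad i=1.
\]
The matrix $K_{22}$ is nonsingular. A collapse point satisfies $z^TK^{-1}z=0$,
whereas $\rho(z)<0$ implies $z^TK^{-1}z>0$. The vector $z_*=(1,1,0)^T$ has
$\rho(z_*)=0$ and $Kr=-z_*$. Hence $\tau_*=0$, and almost every vector with
$\rho<0$ leads to linear convergence to $\la_1=-1$.

Near $z_*$, write $z=(1-a,\,1+a,\,t)^T$, so that
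$\rho=(4a+5t^2)/(2+2a^2+t^2)$. We have
\[
 Kr+(1-\rho a)z=\big(-\rho(1-a^2),\ \rho(1-a^2),\ (6-\rho-\rho a)t\big)^T.
\]
In the coordinates $(a,t)$, the search line is therefore
\[
 \big(a+\omega\rho(1-a^2),\ \ t+\omega(6-\rho-\rho a)t\big),\qquad\omega\in\RR.
\]
For $t\ne0$, introduce $\chi$ by $\rho=-15\chi t^2$. By the implicit function
theorem, $a/t^2$ is analytic in $(t,\chi)$ near $(0,-\frac12)$, and it equals
$-(30\chi+5)/4$ at $t=0$. The Rayleigh quotient on the search line, divided by
$t^2$, is thus analytic in $(\omega,t,\chi)$. At $t=0$ it equals
\[
 -15\chi-30\chi\omega+\tfrac52\big((1+6\omega)^2-1\big).
\]
This quadratic has a nondegenerate minimum at $1+6\omega=\chi$, with value
$-15\chi-\frac52(\chi-1)^2$. The minimum continues analytically to small $t$,
and a local minimum of $\rho$ on a line is the global one. The PSD-id is
therefore given near $(0,-\frac12)$ by an analytic map
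\[
 t'=t\,\big(\chi+O(t)\big),\qquad
 \chi'=\frac1\chi+\frac16\Big(1-\frac1\chi\Big)^2+O(t).
\]
It has the fixed point $(0,-\frac12)$, where its Jacobian is triangular with
eigenvalues $-\frac12$ and $0$. This fixed point is attracting.

Consequently, for every $\tau>\tau_*$ there is a nonempty open set of initial
vectors with $\rho<\tau$ whose iterates converge to $z_*$, which is not an
eigenvector. Their Rayleigh quotients tend to $0$ with asymptotic factor
$\frac14$.
\end{example}

\begin{example}[A nonsymmetric perturbation]\label{ex:skew}
Let $x_*$ be any stagnation point of a real problem with $w=w(x_*)\ne0$. Let
$\widetilde r$ be its residual and $p=\Kt\widetilde r$. For $\delta>0$, put
\[
 \Kt_\delta=\Kt+\delta J,\qquad
 J=(p\,\widetilde r^T-\widetilde r\,p^T)/\|\widetilde r\|^2.
\]
This is the effective form of $K+\delta VJV^T$. Since $J$ is skew-symmetric,
the function $f$ and the stagnation points are unchanged. Since
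$J\widetilde r=p$, the new direction satisfies $w_\delta(x_*)=(1+\delta)w$.

Parts (i) and (ii) of Lemma~\ref{lm:step} do not use symmetry in the real case.
Near $x_*$ they give
\[
 T_\delta(x)=x-\Big(\frac{f}{w_\delta^TGw_\delta}+O(f^2)\Big)w_\delta.
\]
Hence $f\circ T_\delta=\mu f$ with a continuous function $\mu$, and by
Lemma~\ref{lm:step}(iv),
\[
 \mu(x_*)=1-\frac{2}{1+\delta}\in(-1,1).
\]
For initial points close to $x_*$, the values $|f(x_\ell)|$ thus decay
geometrically. The steps have length $O(|f(x_\ell)|)$, so the iterates remain
near $x_*$ and converge to a stagnation point. An arbitrarily small loss of
symmetry therefore makes the PSD-id fail on an open set.
\end{example}

\section{Conclusion}

With exact deflation and Ritz values below the first unwanted eigenvalue,
effective positive definiteness is stronger than necessary. A step of the
PSD-id is controlled by the preconditioner on the residuals of a single level
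set, which unifies the estimates of Samokish and Neymeyr in the final interval.
For a fixed Hermitian preconditioner with a nonsingular compression to the
unwanted invariant subspace, the BPSD-id converges from all subspaces below a
level exactly when a resolvent inequality holds. For such preconditioners, the
PSD-id converges linearly from almost all vectors below the first collapse
level, with no definiteness at all.

We have not proved almost sure convergence for block sizes $k\ge2$ when the
resolvent inequality fails. There the block residual can lose rank, and the
smoothness used in Section~\ref{sec:multi} is lost. This case, variable
preconditioners in the presence of stagnation points, and initial values above
the first unwanted eigenvalue remain open.

\end{document}
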